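# On the complexity of resolution over cutting planes

Claude

*Autonomous unpublished manuscript*

## Abstract

We exhibit unsatisfiable CNF formulas of polynomial size for which every refutation in Krajíček's system R(CP), or resolution over cutting planes, contains superpolynomially many inequalities. A line of such a refutation is a disjunction of linear inequalities in 0-1 variables. We put no restriction on the coefficients, on the number of inequalities in a line, or on the reuse of lines. It follows that branch-and-cut proofs have superpolynomial worst-case size even if they use split cuts, branch on general disjunctions and merge subproblems. Our bound is $n^{\omega(1)}$; we do not obtain an exponential one.

**Key words.** cutting-plane proof, split cut, branch-and-cut, R(CP), switching lemma, communication protocol.

## 1 Introduction

A branch-and-cut algorithm certifies that a system $Ax\le b$ has no 0-1 solution by adding cuts and by branching on disjunctions $a^Tx\le\beta$ or $a^Tx\ge\beta+1$, with $a$ and $\beta$ integral. An inequality valid on both sides of such a disjunction is a *split cut*. Pudlák [19] used monotone interpolation to prove an exponential lower bound for proofs with Gomory-Chvátal cuts. Dash [6] extended it to split cuts, and to branch-and-cut proofs which branch on single variables.

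A stronger proof may branch on any disjunction, record that a subproblem is infeasible, and use this fact elsewhere. The recorded fact is a disjunction of linear inequalities. Krajíček [15] introduced the system R(CP), also written Res(CP), whose lines are such disjunctions. He proved an exponential lower bound when the coefficients are polynomially bounded and each line has few inequalities. Tree-like R(CP), in which lines are not reused, is equivalent to branch-and-bound with general disjunctions [2]. Exponential lower bounds for it are due to Fleming et al. [8] for bounded coefficients, and to Gläser and Pfetsch [10] in general.

Finding lower bounds for R(CP) itself is a central problem in [16, Section 22.2]. Hirsch and Sluch [13] recently noted that no superpolynomial bound for CNF formulas is known, even with coefficients written in unary, and that monotone interpolation cannot give one. They proved an exponential bound for the variant in which the inequalities $x_i\le1$ may not be used. The analogous problem for disjunctions of equations modulo 2 has recently been solved; see Braun [4].

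We prove a superpolynomial lower bound for R(CP) refutations of explicit CNF formulas, with no restriction on coefficients, line length or reuse. It covers branch-and-cut proofs with split cuts, general disjunctions and merging of subproblems. The bound is quantitatively weaker than those known for the restricted systems above.

The proof has two parts. We show that, after a random restriction, two players can evaluate a line while remembering only a constant number of comparisons between real numbers. The reason is that a random 0-1 point of a polyhedron is rarely close to many independent facets. We also prove a superpolynomial lower bound for protocols of this kind. Garg, Göös, Kamath and Sokolov [9] treated protocols with one comparison per node, and asked about several.

Section 2 defines the proof system, the formulas and the protocols. Section 3 contains the lower bound for protocols. Sections 4 and 5 supply the probabilistic tools, and Section 6 proves the main theorem.

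## 2 Notation and Definitions

We write $[q]=\{1,\dots,q\}$. Our formulas depend on a large odd integer $m$. A *constant* is independent of $m$, and *polynomial* means $m^{O(1)}$. We ignore the rounding of large numbers.

A *line* is a finite set of linear inequalities, strict or not, with real coefficients. It is read as their disjunction.

**Definition 1** *An R(CP) refutation of $Ax\le b$ is a sequence of lines ending with the empty line, in which each line $L$ satisfies one of the following conditions.*

*(i) $L$ consists of an inequality of $Ax\le b$.*

*(ii) $L$ has at most two inequalities and holds at every 0-1 point.*

*(iii) There are earlier lines $L',L''$ such that, whenever $f\in L'$ and $g\in L''$ have a common 0-1 solution, some inequality of $L$ holds at all their common 0-1 solutions.*

*Its size is the total number of inequalities in its lines.*

Condition (ii) supplies the bounds $0\le x\le1$ and all branching disjunctions. Condition (iii) includes weakening, resolution, and the addition and rounding of inequalities inside a disjunction. A lower bound for this semantic system therefore holds for the usual syntactic versions of R(CP).

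Let $U$ be a set of $\nu=(4m)^{25}+1$ *vertices*. Each vertex $i$ has a *pointer* $p_i\in[\nu^2]$ and *slots* $c_{iv}\in U\setminus\{i\}$, for $v\in[\nu^2]$. Pointers and slots are called *units*. The *mate* of $i$ is $c_{i,p_i}$. We say that $i$ is *in conflict* if the mate of its mate is not $i$. As $\nu$ is odd, some vertex is always in conflict.

Encode a unit with values $1,\dots,q$ by *base variables* $u_1,\dots,u_{q-1}$, where $u_t$ says that the value is at most $t$. Put $u_0=0$ and $u_q=1$, and express "the value is $t$" by $u_t\wedge\neg u_{t-1}$. Every 0-1 assignment gives each unit at least one value. Hence the clauses
$$\neg(p_i=v\ \wedge\ c_{iv}=j\ \wedge\ p_j=v'\ \wedge\ c_{jv'}=k),\qquad i,j,k\text{ distinct},\quad v,v'\in[\nu^2],\tag{1}$$
are unsatisfiable. Each has at most eight literals.

Let $n_0$ be the number of base variables, and put $K=n_0^{999}$ and $d=n_0K$. Replace each base variable $u_l$ by variables $y_{lk}$ and $s_{lk}$, for $k\in[K]$. The formula $\Phi_m$ has the clauses $\bigvee_ks_{lk}$. It also has every clause obtained from (1) by choosing an index $k$ for each variable $u_l$ in the clause, replacing $u_l$ by $y_{lk}$, and adding the literal $\neg s_{lk}$. It is unsatisfiable, and has $n=2d$ variables and polynomially many clauses. We write a clause as the inequality saying that its literals sum to at least 1.

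We will use a two-player version of the search for a conflict. Let $V$ be a set of $m$ vertices. Alice holds pointers $p\in[m]^V$, and Bob holds slots $c_{iv}\in V\setminus\{i\}$, for $v\in[m]$. A *comparison* is a condition $f(p)<g(c)$ or $f(p)\le g(c)$, with arbitrary real functions $f,g$. Any condition on one player's input is a comparison.

**Definition 2** *A protocol of width $k$ is a rooted directed acyclic graph of outdegree at most two. Each node carries at most $k$ comparisons, and is identified with the set of inputs satisfying them. The root carries none, and every node other than a leaf is contained in the union of its children. The protocol finds conflicts if for each leaf there is a vertex which is in conflict for all inputs in that leaf.*

We describe protocols as procedures which test comparisons and may later forget them. Reading a unit takes polynomially many nodes and adds one comparison to be remembered.

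**Lemma 3** *(Dobkin and Lipton [7]) Fix $r$. Given $q\ge2$ affine functions on $R^r$, there is a decision tree with affine tests and $q^{O(1)}$ nodes which determines all their signs. Each of its nodes is defined by $O(r)$ inequalities.*

**Proof** Scale the functions which involve the last coordinate to the form $z_r-g(z_1,\dots,z_{r-1})$. By induction, determine the signs of the other functions and of all differences $g-g'$. Then compare $z_r$ with the functions $g$ in increasing order. Only the nearest lower and upper bounds need be retained. ∎

In particular, the functions have $q^{O(1)}$ sign patterns.

## 3 Protocols of constant width

Fix positive integers $k$ and $\alpha$, and a protocol of width $k$ with at most $m^\alpha$ nodes. Let $X=[m]^V$.

Each comparison orders $X$ by the value of $f$, with ties broken in a fixed way. Bob's input determines an initial segment of this order, which is a disjoint union of aligned dyadic intervals of distinct lengths. A *block* of a node is an intersection of aligned dyadic intervals, one for each of its comparisons. The only block of the root is $X$.

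For a given input of Bob, the points of $X$ in a node form a disjoint union of blocks, which we call *selected*. Put $\alpha'=\alpha+2k+1$ and $S=m^{\alpha'}$. Each point lies in at most $S$ blocks, and at most $S$ blocks are selected. The family of all blocks does not depend on Bob's input.

Define the constants
$$L=4\alpha'(k+5),\quad\chi=6L2^L,\quad t_0=5\alpha',\quad t^*=2L\chi+1,$$
$$g_0=0,\quad g_{t+1}=3g_t+9+2t_0,\quad g=g_{t^*},\quad\ell=t_0+2\alpha'g,\quad N=4\ell+5.$$
Also let $\beta_0=1$ and
$$\sigma_i=\beta_i+2g+6,\qquad R_i=\sigma_iS^{2/\chi},\qquad\beta_{i+1}=1+4(\sigma_i+1)R_i.$$
For large $m$ we have $\sigma_{i+1}\le\sigma_i^2S^{3/\chi}$, and hence $\sigma_L\le S^{1/L}$. Let $\mu$ be the uniform measure on $X$, scaled so that $\mu(X)=S^{\sigma_L}$. A block is *large* if its measure is at least 1, and *small* otherwise.

**Lemma 4** *There are $N$ vertices, called active, and a set $X_0\subseteq X$ with $\mu(X_0)\ge0.9\mu(X)$, such that for every large block $B$, every set $I$ of active vertices and every $v\in[m]^I$,*
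$$\mu\{p\in B\cap X_0:p_I=v\}\le m^{-0.9(|I|-t_0)}\mu(B).\tag{2}$$

**Proof** We partition each large block as in [11]. While the remaining part of $B$ has measure at least $S^{-2}\mu(B)$, choose a maximal $J\subseteq V$ for which some value of $p_J$ has probability at least $m^{-0.9|J|}$ in that part. Split off the points with this value.

By maximality, any value of $q$ further coordinates has probability at most $m^{-0.9q}$ in the piece split off. The piece has density at least $S^{-\sigma_L-2}m^{-0.9|J|}$ and at most $m^{-|J|}$ in $X$. So $|J|\le10\alpha'(\sigma_L+2)\le\sqrt m$.

Choose the active vertices at random. Delete from $X$ all the remainders, and all pieces whose set $J$ has at least $t_0$ active vertices. The expected fraction deleted is at most $S(S^{-2}+(N/\sqrt m)^{t_0})\le0.1$. Summing over the surviving pieces of $B$ gives (2). ∎

A *core of grade $t$* of a large block $B$ is a set $P\subseteq B\cap X_0$ with $\mu(P)\ge S^{-g_t}\mu(B)$, on which each active coordinate either is constant or takes every value with probability at most $2^tm^{-1/2}$. By (2), a core of grade at most $t^*$ has at most $\ell$ constant active coordinates. A subset containing at least half of a core of grade $t$ is a core of grade $t+1$.

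To *prune* a set $Z\subseteq X_0$ at grade $t+1$ in some large blocks, we repeat the following step as long as possible. Take one of these blocks $B$, and delete a point of $Z\cap B$ which lies in no core of $B$ of grade $t+1$ contained in $Z$. We say that $B$ deletes the point.

**Lemma 5** *The points deleted by $B$ have measure less than $S^{-g_t-3}\mu(B)$.*

**Proof** They contain no core of grade $t+1$, since the first point of that core to go could not have been deleted. Suppose they have measure at least $S^{-g_t-3}\mu(B)$. As long as some nonconstant active coordinate has a value of probability above $m^{-1/2}$, restrict to that value. After $q$ steps, (2) gives
$$S^{-g_t-3}m^{-q/2}\le m^{-0.9(q-t_0)},$$
so $m^{q/2}\le S^{2g_t+6+2t_0}$. The final set is therefore a core of grade $t+1$, a contradiction. ∎

We next remove the small selected blocks. These depend on Bob's input, and the point of the lemma is that their effect on any one large block has a short description.

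**Lemma 6** *There is a family $\mathcal G$ of at most $2^{S^{3/L}}$ subsets of $X_0$ with the following property. For each input of Bob there is a set $G\subseteq X_0$ with $\mu(G)\ge\mu(X)/2$ which meets no small selected block. Moreover, for each large block $B$ there is a set $G_B\in\mathcal G$ such that*

*(a) $G\cap B\subseteq G_B\subseteq B$ and $\mu(G_B\setminus G)\le S^{-g-1}\mu(B)$;*

*(b) every point of $G\cap B$ lies in a core of $B$ of grade $t^*$ contained in $G_B$.*

**Proof** Let $\Gamma_i$ be the graph on the blocks with measure in $[S^{-\sigma_i},S^{\sigma_i}]$, in which two blocks are adjacent if their intersection has measure at least $S^{-\sigma_i}$. Its degrees are at most $S^{2\sigma_i+1}$, and $\Gamma_i\subseteq\Gamma_{i+1}$.

*Hulls.* Each small selected block in $\Gamma_0$ is a *hull* of level 0, and is its own *center*. For $i=0,1,\dots$, do the following. While a ball of radius $R_i$ in $\Gamma_i$ contains the centers of more than $S^{1/L}$ hulls of level $i$, replace those hulls by one hull of level $i+1$. Its center is the center of the ball, and it consists of all small blocks within distance $2R_i$ of that center in $\Gamma_i$.

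The new hull includes the hulls it replaces. There are at most $S$ hulls, and none reaches level $L$. The hulls of level $i$ have radius at most $\beta_i$ and contain at most $S^{\beta_i}$ blocks in total. At the end,
$$\text{a ball of radius }R_i\text{ in }\Gamma_i\text{ contains at most }S^{1/L}\text{ centers of level }i.\tag{3}$$

*Clusters.* We divide the hulls of level $i$ into *clusters* of $\chi$ colors by ball growing, as in [17]. Take a remaining center and increase a radius about it in steps of $4\sigma_i$. Stop when the next step would multiply the number of remaining centers inside by less than $1+S^{-1/\chi}$. This takes at most $2S^{1/\chi}\ln S$ steps. Make the centers inside a cluster of the current color, and postpone those which the next step would add. Remove both sets and repeat.

Each color postpones less than a fraction $S^{-1/\chi}$ of the centers, so $\chi$ colors suffice. The *region* of a cluster consists of the blocks within distance $2\sigma_i$ of its centers in $\Gamma_i$. Regions of the same level and color have no block in common. For large $m$, each has diameter at most $R_i/(L\chi)$.

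*Deletion.* Call a set $Z$ *regular of grade $t$* if, for every large $B$, each point of $Z\cap B$ lies in a core of $B$ of grade $t$ contained in $Z$. Let $Y_0$ be $X_0$ pruned at grade 1 in all large blocks. By Lemma 5, this removes measure at most $S^{-2}\mu(X)$.

We process the clusters in $L\chi$ phases, one for each level and color, with higher levels first. For a cluster $C$ in phase $s$, put $t=2s-1$ and define $Y_C$ in three steps.

1. Intersect $Y_0$ with the sets $Y_{C'}$ of all clusters of earlier phases whose regions share a block with that of $C$.
2. Remove the blocks in the hulls of $C$.
3. Prune at grade $t+1$, in a fixed order, in the large blocks of the region of $C$.

Let $Z$ be the intersection of $Y_0$ and all sets $Y_{C'}$ from earlier phases. Assume inductively that $Z$ is regular of grade $t$, and put $\Delta_C=Z\setminus Y_C$. We claim that
$$\mu(\Delta_C\cap B)\le S^{-g-3}\mu(B)\quad\text{for every large }B\text{ outside the region of }C.\tag{4}$$

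Let $C$ have level $i$. Call a block *busy* if it deletes a point of $Z$ in step 3. That point had a core of grade $t$ in $Z$, more than half of which must already have gone. So a busy block satisfies $\mu(\Delta_C\cap B)\ge S^{-g_t}\mu(B)/2$.

The busy blocks therefore have total measure at most $2S^{g_t+1}\mu(\Delta_C)$. Lemma 5 gives $\mu(\Delta_C)\le S^{\beta_i}+2S^{-2}\mu(\Delta_C)$, and so $\mu(\Delta_C)\le2S^{\beta_i}$. It follows that the busy blocks belong to $\Gamma_i$, and that there are at most $S^{\beta_i+g+2}$ of them.

The busy blocks and the hull blocks cover $\Delta_C$. For a large block $B$ of $\Gamma_i$, those which are neither equal nor adjacent to $B$ meet it in total measure at most
$$2S^{\beta_i+g+2-\sigma_i}\le S^{-g-3}.\tag{5}$$

For $q\ge1$, let $\delta_q$ be the measure of the points of $Z$ deleted by busy blocks at distance at least $q$ from the hull blocks. By (5), a busy block $B$ at distance at least $q+1$ contains measure at least $S^{-g_t}\mu(B)/4$ of these points. Lemma 5 now gives $\delta_{q+1}\le4S^{-2}\delta_q\le\delta_q/S$. For $q=\beta_i+g+2$ we get $\delta_q<S^{-g}/4$, so no busy block is farther away than $q$.

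All busy blocks and hull blocks are thus within distance $2\sigma_i-1$ of the centers. Hence (5) proves (4) for blocks of $\Gamma_i$. Any other large block has measure above $S^{\sigma_i}$, and for it (4) follows from $\mu(\Delta_C)\le2S^{\beta_i}$.

We now check regularity after the phase. Let $B$ be large, and take a point of $B$ which survives the phase. If $B$ lies in no region of this phase, the point's old core loses less than half its measure, by (4). If $B$ lies in the region of $C$, the point has a core of grade $t+1$ inside $Y_C$. This core meets only sets $\Delta_{C'}$ for which $B$ is outside the region of $C'$, so again more than half of it survives. The new intersection is therefore regular of grade $t+2$.

Let $G$ be the final intersection, less the selected blocks of measure below $S^{-\sigma_0}$. The sets $\Delta_C$ have total measure at most $2S^{\beta_{L-1}+1}$, so $\mu(G)\ge\mu(X)/2$. Let $G_B$ be the intersection of $B\cap Y_0$ with the sets $Y_C$ whose regions contain $B$. Then (a) follows from (4), and (b) from regularity.

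*Counting.* The set $G_B$ is determined by $B$ and by the clusters reachable from $B$ through chains of overlapping regions with decreasing phases. Such a chain has at most $L\chi$ members, and levels do not decrease along it. All its centers of level $i$ are thus within distance $R_i$ of $B$ in $\Gamma_i$. By (3), at most $LS^{1/L}$ centers are involved. Each is described, with its cluster and phase, by $O(\sigma_L\log S)$ bits, and so is $B$. This is at most $S^{3/L}$ bits in all. ∎

**Theorem 7** *For constants $k,\alpha$ and large odd $m$, no protocol of width $k$ with at most $m^\alpha$ nodes finds conflicts.*

**Proof** Suppose the protocol above finds conflicts. All cores in this proof have grade $t^*$. The *pattern* of a core consists of its constant active coordinates and their values. For each large block $B$, each set in $\mathcal G$ and each pattern, fix one core of $B$ in that set with that pattern, if one exists. Call these cores *canonical*.

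Consider a canonical core $P$, a set $I'$ of active vertices, and a list of at most $S^{(k+1)/L}$ pairs $(B',G')$ with $B'$ large and $G'\in\mathcal G$. They define the set
$$Q=\{p\in P:(I',p_{I'})\text{ is the pattern of a core of }B'\text{ inside }G',\text{ for some listed pair}\}.\tag{6}$$
There are at most $2^{S^{(k+5)/L}}=2^{m^{1/4}}$ canonical cores and sets (6). This collection does not depend on Bob's input.

Choose Bob's input as follows. Pair off the inactive vertices, and let all slots of each contain its partner. Fill the slots of each active vertex independently and uniformly with other active vertices.

Suppose a set in our collection contains $m^{1/3}$ points which differ pairwise in every active coordinate outside some set $I$. Prescribe active mates for the active vertices outside $I$. The probability that none of the points has these mates is at most $(1-N^{-N})^{m^{1/3}}$. By a union bound, we can fix an input for which no such failure occurs. Apply Lemma 6 to this input.

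Call a core *consistent* if some partial matching of the active vertices gives each of its constant active coordinates its actual mate. We walk down the protocol, maintaining a consistent canonical core $P\subseteq G_B$ for a large selected block $B$ of the current node. At the root, $G_X$ is itself a core with no constant coordinates, so we can start.

Let $I$ be the set of constant active coordinates of $P$. By (a), at least half of $P$ lies in $G$. Each such point lies in a selected block $B'$ of a child, and $B'$ is large. By (b), the point lies in a core inside $G_{B'}$.

A node has at most $(\sigma_L\log_2S+1)^k\le S^{(k+1)/L}$ large selected blocks. So for one child and one set $I'$ with $|I'|\le\ell$, the pairs $(B',G_{B'})$ of that child define a set (6) with $\mu(Q)\ge2^{-N-2}\mu(P)$.

On $Q$, each active coordinate outside $I$ takes each value with probability $O(m^{-1/2})$. A greedy choice gives $m^{1/3}$ points which differ pairwise in all these coordinates. Keep the edges of the matching which meet $I$, and extend them to cover $I'$; this is possible as $N>4\ell$. Some $p\in Q$ has the corresponding mates. Then $(I',p_{I'})$ is the pattern of a consistent canonical core at the child.

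The walk reaches a leaf, at which a fixed vertex $i$ is in conflict for all points of $P$. Inactive vertices are never in conflict, so $i$ is active. Extend the matching to cover $i$. Some point of $P$ makes $i$ and its partner mates of each other, a contradiction. ∎

## 4 Random restrictions

We return to the vertex set $U$. A *partial solution* is a partial assignment to the units in which the vertices with assigned pointers form pairs of mutual mates.

Let $\mathcal D_e$ be the following distribution on partial solutions. Choose a uniform matching with $e$ edges. Give each matched vertex a uniform pointer, and put its partner in the slot pointed to. Independently leave each other slot *open* with probability $q=2m/\nu^2$, and otherwise give it a uniform value.

Draw $\rho$ from $\mathcal D_{(\nu-m)/2}$, and let $V$ be the set of $m$ unmatched vertices. Call $\rho$ *normal* if each vertex of $V$ has between $m$ and $4m$ open slots. By Chernoff's bound, this has probability $1-o(1)$.

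A *completion* of $\rho$ assigns the remaining units so that vertices of $V$ point to open slots, and open slots have values in $V$. An *extension* is a partial solution which contains $\rho$ and is contained in a completion. A *term* is an assignment to at most $m$ units. It is *alive* under an extension $\pi$ if some extension contains both the term and $\pi$.

Given a completion, we *settle* a vertex by reading its pointer and the slot pointed to, and doing the same for its mate. This shows whether the vertex is in conflict. We *close* a pointer by settling its vertex. We close a slot by reading it, and settling both its owner and its value. If closing some units reveals no conflict, then adding the values read to any extension contained in the completion gives an extension.

To *scan* an ordered list of terms, start with $\pi=\rho$ and repeat the following. Stop if no term is alive, or if the first alive term $\tau$ is contained in $\pi$. Otherwise choose a minimal extension $\pi\cup\sigma$ containing $\tau$, with $\sigma$ disjoint from $\pi$. Close the units of $\sigma$, stop if a conflict appears, and add the values read to $\pi$.

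**Lemma 8** *For a fixed list and $t\ge1$, the probability that $\rho$ is normal and the scan reads more than $18t$ units of some completion is at most $m^{-t}$.*

**Proof** The owner of each slot read becomes matched. So $\sigma$ consists of *items* of two kinds. An *edge* has two pointers and two slots, with one of the pointers in $\tau$. A *single slot* belongs to $\tau$. Closing an item takes at most 18 reads.

Suppose the scan chooses $\sigma_1,\dots,\sigma_r$, with $t'\ge t$ items in total. Let $\pi_0=\rho,\pi_1,\dots$ be its successive extensions. The $\sigma_i$ have disjoint domains, and $\rho^*=\rho\cup\sigma_1\cup\dots\cup\sigma_r$ is a partial solution. We recover $\rho$ from $\rho^*$ and some advice.

Assume we know $\pi_{i-1}\cup\sigma_i\cup\dots\cup\sigma_r$ and the earlier reads. The first term contained in this extension is the term used at stage $i$. The advice names one unit of that term for each item of $\sigma_i$, and marks the last item. This identifies $\sigma_i$, which we remove.

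If $i<r$, the advice next gives the values read at stage $i$. No unit read at this stage belongs to a later $\sigma_j$. So a newly read pointer names one of at most $4m$ slots which are unassigned after the removal of $\sigma_i$. A newly read slot names a vertex of $V$ which is matched in $\pi_i$, and hence in no later $\sigma_j$. That vertex is unmatched after the removal or was matched by earlier reads, which leaves at most $m$ known candidates. Thus there are at most $(4m)^{19t'}$ advice strings.

Suppose $a$ of the items are edges. We compare the probability of $\rho$ with that of $\rho^*$ under $\mathcal D_{(\nu-m)/2+a}$. Each extra edge multiplies the number of matchings by at most $2m^2/\nu$. So an edge contributes a factor at most $(2m^2/\nu)(q\nu^2)^2=8m^4/\nu$ to the ratio. A single slot contributes $q(\nu-1)/(1-q)\le4m/\nu$. For fixed $a$ and fixed advice, the map $\rho\mapsto\rho^*$ is injective. The probability in question is therefore at most
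$$\sum_{t'\ge t}(t'+1)\big((4m)^{19}\cdot8m^4/\nu\big)^{t'}\le m^{-t}.\qquad∎$$

## 5 Nearly tight inequalities

Vectors in this section have at most $d$ coordinates, and $\tanh$ is applied coordinatewise. Two vectors $v,v'$ are *separated* if $\|\tanh v-\tanh v'\|_2^2\ge d^{0.6}$. For a set $P$ of 0-1 points, $v$ is *extreme* at $x\in P$ if $v^Tx'\le v^Tx+1$ for all $x'\in P$.

**Lemma 9** *Let $P$ be a set of 0-1 points, let $\mathcal V$ be a set of polynomially many vectors, and let $x$ be a uniform 0-1 point. The probability that $x\in P$ and $M$ pairwise separated vectors of $\mathcal V$ are extreme at $x$ is at most $100/M$.*

**Proof** We may assume $M\le|\mathcal V|$. Let $\Psi$ contain each coordinate independently with probability $\lambda=d^{-0.55}$. Let $f(x,\Psi)$ be the fraction of the points agreeing with $x$ outside $\Psi$ which lie in $P$. Summing over the subcubes for each fixed $\Psi$ gives
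$$E\big[\,1_{x\in P}/f(x,\Psi)\,\big]\le1.\tag{7}$$

Put $\xi_i=2x_i-1$. By Hoeffding's inequality, with probability at least $1-2|\mathcal V|e^{-d^{0.1}/2}$,
$$\Big|\sum_i\xi_i\tanh v_i\Big|\le1/\lambda\quad\text{for all }v\in\mathcal V.\tag{8}$$
Fix $x\in P$ satisfying (8), with $M$ separated extreme vectors. For each of them, Markov's inequality gives $f(x,\Psi)\le e^2\prod_{i\in\Psi}e^{v_i\xi_i}\cosh v_i$. That is,
$$1/f(x,\Psi)\ge e^{-2}W_v,\qquad W_v=\prod_{i\in\Psi}(1-\xi_i\tanh v_i).$$
By (8) and $\lambda^2d\le1$, we have $E_\Psi W_v=\prod_i(1-\lambda\xi_i\tanh v_i)\ge e^{-2}$.

For $a,b\in[0,2]$ we have $\sqrt{ab}\le(a+b)/2-(a-b)^2/16$. Applying this to each coordinate shows that, for separated $v,v'$,
$$E_\Psi\sqrt{W_vW_{v'}}\le\exp(1-\lambda d^{0.6}/16).$$
The maximum of the $W_v$ is at least their sum minus the sum of $\sqrt{W_vW_{v'}}$ over all pairs. Its expectation is thus at least $M/10$, and $E_\Psi[1/f(x,\Psi)]\ge M/75$. The lemma follows from (7). ∎

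For a constant $T$, call a tuple $q_1,\dots,q_T$ *rich* if there are $d^{T/1000}$ pairwise separated vectors $\sum_kt_kq_k$ with $0\le t_k\le d^{-0.02}$. Put $\Lambda=d^{0.01}$ and $\eta=d^{-0.09}$.

**Lemma 10** *The tuple is rich if either of the following holds.*

*(a) For each $k$ there are $d^{0.89}$ coordinates at which, in absolute value, $q_k$ exceeds $\Lambda$, the earlier vectors are at most 1, and the later vectors are at most $\Lambda$.*

*(b) For each nonzero integer combination of the vectors there are $d^{0.89}$ coordinates at which, in absolute value, the combination exceeds $\eta$ and all $T$ vectors are at most $\Lambda$.*

**Proof** Put $Q=d^{0.001}$. The slope of $\tanh$ on $[-1,1]$ exceeds $0.4$.

In case (b), let each $t_k$ range over the first $Q$ multiples of $d^{-0.021}$. Any two of the resulting vectors differ by more than $d^{-0.111}$ at $d^{0.89}$ coordinates where both lie in $[-1,1]$. They are therefore separated.

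In case (a), consider the average of $\min(d^{-0.01},t|q_{ki}|)$ over the coordinates $i$ given for $k$. It rises continuously from 0 to $d^{-0.01}$ as $t$ goes from 0 to $d^{-0.02}$. Let $t_k$ range over $Q$ values whose averages are spaced $d^{-0.011}$ apart.

Take two choices of multipliers, and let $k$ be the last index at which they differ, with $t_k<t'_k$. On at least a fraction $1/(2Q)$ of the coordinates given for $k$,
$$t_k|q_{ki}|\le d^{-0.01}\quad\text{and}\quad(t'_k-t_k)|q_{ki}|\ge d^{-0.011}/2.$$
There the earlier terms differ by at most $Td^{-0.02}$, the later terms agree, and the first vector has absolute value at most $Td^{-0.01}$. So the two vectors are separated. ∎

To *peel* a basis from a matrix, remove a set of columns which is a basis of the column space and has maximum volume. Ties are broken in a fixed order. By Cramer's rule, every remaining column is a combination of the basis with coefficients in $[-1,1]$. Thus, if we peel repeatedly from a matrix with $T$ rows, then for every $u$ and every column $v$ which is peeled later or not at all,
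$$\text{each earlier basis contains a column }v'\text{ with }|u^Tv'|\ge|u^Tv|/T.\tag{9}$$

**Lemma 11** *Let $T$ and $\gamma>0$ be constants, and let $v_i\in R^T$. Suppose that for every unit vector $u$, at least $q$ of the $v_i$ satisfy $|u^Tv_i|\ge\gamma$. For a uniform 0-1 point $x$, the sum $\sum_ix_iv_i$ lies in a given ball of radius $r\ge1$ with probability $O((r/\sqrt q)^T)$.*

**Proof** Halász [12] proved this for $r=\gamma=1$, when $q$ is a constant fraction of the number of vectors. Peel $q/(2T)$ bases and fix all other $x_i$. By (9), for every unit $u$ each basis contains a column $v$ with $|u^Tv|\ge\gamma/T$. Apply Halász's theorem after scaling, and cover the ball by $O(r^T)$ smaller ones. ∎

## 6 Complexity of R(CP) proofs

Suppose $\Phi_m$ has a refutation of size at most $d^\alpha$, for a constant integer $\alpha$. We will turn it into a protocol which contradicts Theorem 7.

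For each base variable $u_l$, choose $\kappa(l)\in[K]$ uniformly. Set $s_{l,\kappa(l)}=1$ and the other $s_{lk}$ to 0. The $n_0=d^{0.001}$ coordinates $(l,\kappa(l))$ of $y$ are *chosen*. Give the other coordinates of $y$ uniform 0-1 values, and call the resulting vector $x$. Draw $\rho$ as in Section 4. A completion of $\rho$ now determines $y$, by $y_{l,\kappa(l)}=u_l$.

Fix a line. After substituting for $s$ and adjusting right-hand sides, we can write its inequalities, on 0-1 points, as
$$a_j^Ty>b_j,\qquad j\in J.$$
The vectors $a_j\in R^d$ do not depend on the random choices.

Put $R=1000(\alpha+1)$ and $J_R=J$. Obtain $J_i$ from $J_{i+1}$ by keeping each element with probability $d^{-0.001}$. All random choices are independent. With probability $1-o(1)$, the set $J_0$ is empty for every line.

### Frames and searches

A *frame* is a pair $(B,H)$ with $B\subseteq J$ and $H\subseteq[d]$. For $j\in J$, let $\theta_j\ge0$ be the least number for which we can write
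$$a_j=r_j+\sum_{k\in B}\gamma_{jk}a_k$$
with at most $d^{0.98}$ entries of $r_j$ outside $H$ exceeding $\theta_j$ in absolute value. Fix such a representation, and let $E_j$ be the set of these exceptional coordinates. Enlarging $B$ or $H$ cannot increase $\theta_j$.

The *guards* of $j$ are the chosen coordinates in $H\cup E_j$. Its *guard units* are the units which determine them. Let $y^{(j)}$ be $y$ with all other chosen coordinates set to zero. Put $z_k=a_k^Ty$ for $k\in B$, and define
$$e_j=r_j^Ty^{(j)}+\gamma_j^Tz-b_j.$$
This depends only on $x$, $z$ and the guards, and
$$|e_j-(a_j^Ty-b_j)|\le n_0\theta_j.\tag{10}$$

Let $D_i=(4(R-i)+1)n_0$. At level $i$, the index $j$ is *high* if $e_j>D_i\theta_j$. It is *tight* if $\theta_j>0$ and $|e_j|\le D_i\theta_j$. By (10), a high inequality is true, and an inequality which is neither high nor tight is false.

To *survey* a frame, we use Lemma 3 to find the signs of the functions $e_j-t\theta_j$ of $z$. Here $j$, the values of its guards, and the integer $t\in[-D_0,D_0]$ are arbitrary.

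The protocol maintains an extension $\pi$, initially $\rho$. After a survey it can *search* an ordered collection of tuples of indices. It lists the terms which assign the guard units of a tuple and make all its members tight. It then scans this list and adds the values read to $\pi$. It stops whenever a conflict appears.

A tuple is *available* if one of its terms is alive under $\pi$. A search either shows that no tuple in the collection is available, or returns the first available one, with its term contained in $\pi$. While $\pi$ grows, any union of tuples returned later was available at each earlier moment.

A *label* specifies a line, a constant number of indices, a sign pattern, and the values of a constant number of units beyond $\rho$. Our frames will be determined by constantly many indices, and each will have $|H|=O(d^{0.98})$. So at each stage there are polynomially many labels. We fix constants in the order in which the protocol needs them, each large in terms of the exponent of the number of labels so far. The following statements then hold with probability $1-o(1)$.

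**(E1)** Every scan reads a constant number of units. This follows from Lemma 8, since the possible lists do not depend on $\rho$. The constant depends on the number of lists, but not on the length of their tuples.

**(E2)** For every label, if the set of available indices misses $J_i$, then it has at most $d^{0.002}$ elements in $J_{i+1}$. Indeed, this set does not depend on the samples, and the failure probability for one label is at most $e^{-d^{0.001}}$.

**(E3)** Each set $H\cup E_j$ contains at most a constant number $h$ of chosen coordinates. The same holds for each set of $d^{0.96}$ bases peeled, outside $H$, from a matrix of constantly many rows $a_j$. These sets do not depend on $\kappa$ and have at most $d^{0.99}$ elements. Each therefore contains $h$ chosen coordinates with probability at most $d^{-0.009h}$.

We fix $h$ last. It multiplies the number of functions in a survey by at most $2^h$, and so it affects none of the earlier choices.

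### Evaluating a line

The protocol runs for $R$ rounds. After round $i$ it has surveyed a frame $(B,H)$, and no index of $J_i$ is available at level $i$. For $i=0$ we survey $(\emptyset,\emptyset)$. Round $i+1$ has four steps, of which the first three use the frame $(B,H)$ and level $i$.

**Step 1.** Search for a set $F_0$, possibly empty, whose vectors $\gamma_k/\theta_k$ are linearly independent. Prefer larger sets, and then larger volume.

Call $j$ *eligible* if $\theta_j>0$ and $\gamma_j/\theta_j=\sum_{k\in F_0}\lambda_{jk}\gamma_k/\theta_k$ with all $|\lambda_{jk}|\le1$. By the choice of $F_0$, every index available from now on is eligible. For eligible $j$, define
$$\phi_j=\frac1{1+|F_0|}\Big(\frac{e_j}{\theta_j}-\sum_{k\in F_0}\lambda_{jk}\frac{e_k}{\theta_k}\Big).$$
The terms in $z$ cancel. Once the guards are fixed, $\phi_j$ is an affine function of $x$. Let $q_j$ be its linear part. The entries of $q_j$ are at most 1 in absolute value outside $H$, $E_j$ and the sets $E_k$ with $k\in F_0$.

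**Step 2.** Search for $T$ eligible indices whose vectors $q_j$ form a rich tuple, where $T$ is a large constant. We claim that, with probability $1-o(1)$, success always implies that some index with all its guard units assigned by $\pi$ is high. The protocol then stops with a true inequality.

To prove this, fix $\kappa$, $\rho$, the frame, $F_0$ and $\pi$. Let $P$ be the set of 0-1 points $x'$ with $\phi_j(x')\le D_i$ for every eligible $j$ whose guard units are assigned by $\pi$. Let $\mathcal V$ contain one separated family for each rich tuple. Neither set depends on $x$.

If none of these indices is high, then $x\in P$. Each member of the tuple found has $\phi_j(x)\ge-D_i$. As $2TD_id^{-0.02}\le1$, its $d^{T/1000}$ separated vectors are all extreme at $x$. By Lemma 9, this has probability at most $100d^{-T/1000}$. By (E1), the bound on the number of labels does not depend on $T$. A union bound proves the claim.

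From now on, no rich tuple is available.

**Step 3.** Put $H_0=H\cup\bigcup_{k\in F_0}E_k$. Let $U_j$ be the set of coordinates at which $q_j$ exceeds $\Lambda$ in absolute value. For $k=1,\dots,T$, search for a set $F_k$ of at most $2^{T-k}$ eligible indices which maximizes the size of
$$C_k=\bigcup_{j\in F_k}U_j\setminus H_{k-1}.$$
Put $H_k=H_{k-1}\cup\bigcup_{j\in F_k}E_j$, so that $C_k\subseteq H_k$. Finally put $H'=H_T$.

We claim that $|C_T|<d^{0.9}$. For $k<T$, the union of $F_{k+1},\dots,F_T$ was a candidate for $F_k$. Its sets $U_j$ cover $C_T$, which is disjoint from $H_k$. By maximality, they miss at least $|C_T|$ coordinates of $C_k$. Some member of $F_k$ has at least $|C_T|/2^T$ of these coordinates in its set $U_j$. If $|C_T|\ge d^{0.9}$, these members and the member of $F_T$ satisfy Lemma 10(a), which is impossible.

Thus every index which is still available has $|U_j\setminus H'|<d^{0.9}$.

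Next search repeatedly for a single eligible index $j$ with the following property. Every vector in $q_j+\operatorname{span}\{q_k:k\in F^*\}$ has more than $(T+1)d^{0.9}$ entries outside $H'$ exceeding $\eta$ in absolute value. Here $F^*$ is the set of indices already found by these searches.

If $T$ indices were found, they would satisfy Lemma 10(b), as one sees by considering the last nonzero coefficient of a combination. So the process ends earlier. We conclude that, for every index $j$ which is still available,
$$r_j\text{ differs from a combination of }\{r_k:k\in F_0\cup F^*\}\text{ by }O(\eta\theta_j)\tag{11}$$
at all but $O(d^{0.9})$ of the unchosen coordinates outside $H'$.

**Step 4.** Let $A$ be the set of $j\in J_{i+1}$ with $\theta_j>0$ for which some alive assignment to the guard units gives $|e_j|\le(D_i-2)\theta_j$. By (E2), $|A|\le d^{0.002}$. Peel $d^{0.97}$ bases from the columns outside $H'$ of the matrix with rows $a_j$, $j\in A$. Let $Z$ be the set of columns which remain.

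The protocol keeps a set $F\subseteq A$, initially empty, with positive weights $w_k$. It remembers that
$$w_k|a_k^Ty-b_k|\le4D_0\qquad(k\in F).\tag{12}$$
Let $\operatorname{vol}(F)$ be the largest absolute value of a minor of order $|F|$, with rows $w_ka_k$ and columns in $Z$. Put $\operatorname{vol}(\emptyset)=1$.

Survey the frame $(B\cup F,H')$, and search for an index $j\in J_{i+1}$ which is tight at level $i+1$. If none is available, the round ends with this frame.

Otherwise, let $\theta'_j$ refer to the new frame, so that $0<\theta'_j\le\theta_j$. By (10),
$$|a_j^Ty-b_j|\le(D_{i+1}+n_0)\theta'_j.$$
Close the guard units of $j$ for the old frame. If no conflict appears, then (10) shows that $j\in A$. Add $j$ to $F$ with weight $w_j=2/\theta'_j$. Then (12) holds.

This at least doubles $\operatorname{vol}(F)$. Indeed, subtract from $a_j$ the combination of the old rows which agrees with it on the columns of their largest minor. Fewer than $d^{0.98}$ columns were peeled, so the difference has an entry in $Z$ of absolute value at least $\theta'_j$. Adjoin that column to the minor.

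Now, as long as some member can be removed from $F$ without decreasing $\operatorname{vol}(F)$, remove it. Forget everything learned since the start of Step 4 except (12), restore $\pi$ accordingly, and repeat the survey and search. Since $\operatorname{vol}(F)$ increases, this creates no cycle.

**Lemma 12** *For a large constant $T'$, with probability $1-o(1)$ no nonempty node of Step 4 has $|F|=T'$ after the removals.*

**Proof** Consider such a node, and assume (E1)–(E3). We first show that $x$ satisfies an unlikely condition depending on $F$. We then show that there are few candidates for $F$.

Let $v=\sum_{k\in F}u_kw_ka_k$. Replacing row $k$ by $v$ and expanding along that row gives
$$|u_k|\operatorname{vol}(F)\le T'\max_{l\in Z}|v_l|\operatorname{vol}(F\setminus\{k\}).$$
No removal is possible, so $\max_{l\in Z}|v_l|\ge\|u\|_\infty/T'$. By (9), at least $d^{0.97}$ entries of $v$ outside $H'$ have absolute value at least $\|u\|_\infty/(T'd^{0.002})$.

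Now peel $d^{0.96}$ bases, outside $H'$, from the matrix with rows indexed by $F$. One of these entries survives for every $u\ne0$. So all the bases have rank $T'$. By (9), the last basis contains a column $l$ with $|v_l|\ge\|u\|_\infty/(T'^2d^{0.002})$.

Use the last basis as a coordinate system for $R^F$. Apply the preceding bound to the vectors $u$ of the dual basis, and use (12). It follows that, for some values of the chosen coordinates,
$$(a_k^Ty-b_k)_{k\in F}\text{ has all coordinates at most }d^{0.004}\text{ in absolute value.}\tag{13}$$
The peeling and condition (13) are unchanged by scaling rows, so they do not depend on the weights.

For the analysis, choose a set containing each unchosen coordinate independently with probability $d^{-0.92}$. Let $\Psi$ be its part outside $H'$. For a given node as above, the following all hold with probability at least $1/2$.

1. $|\Psi|\le2d^{0.08}$.
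2. $\Psi$ avoids the exceptional coordinates in (11) for all members of $F$.
3. For every unit vector $u$, at least $d^{0.039}$ columns indexed by $\Psi$ have inner product with $u$ at least $T'^{-2}$ in absolute value.

For the third property, (9) gives one such column in each peeled basis. By Lemma 3 there are polynomially many sets of columns to consider, so Chernoff's bound applies.

Call $j$ *predictable* if $\theta_j>0$ and the restriction of $r_j$ to $\Psi$ is within $\ell_1$-distance $\theta_j$ of the span of the restrictions of $r_k$, $k\in F_0\cup F^*$. By (11) and the first two properties, all members of $F$ are predictable.

Put $\zeta_k=\sum_{l\in\Psi}r_{kl}x_l$ for $k\in F_0\cup F^*$. For predictable $j$, the value $e_j$ is within $\theta_j$ of a fixed affine function $\tilde e_j$ of $z$, $\zeta$, the guards, and the coordinates of $x$ outside $\Psi$. Take $z$ from an input in the node. Let $\tilde A$ be the set of predictable $j\in J_{i+1}$ for which some alive assignment to the guard units gives $|\tilde e_j|\le(D_i-1)\theta_j$. Then $F\subseteq\tilde A$. All members of $\tilde A$ are available, so $|\tilde A|\le d^{0.002}$ by (E2).

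Now fix $\kappa$, $\rho$, the samples, a label for the start of Step 4, the set $\Psi$, and $x$ outside $\Psi$. As $z$ and $\zeta$ vary, there are polynomially many sets $\tilde A$, by Lemma 3. Each one of size at most $d^{0.002}$ has at most $d^{0.002T'}$ subsets $F$.

Fix such a subset with the third property. By (E3), at most $2h$ chosen columns lie in $H'$ or in its peeled bases. The other chosen columns have coordinates in $[-1,1]$. So (13) confines the contribution of $x_\Psi$ to a constant number of fixed balls of radius $O(d^{0.004})$. By Lemma 11, this has probability $O(d^{-0.0155T'})$.

The event in the lemma thus has probability at most $O(d^{a-0.0135T'})+o(1)$, where $a$ does not depend on $T'$. ∎

Each weight is determined by constantly many indices, so there are polynomially many weighted sets $F$. Hence the $R$ rounds form a protocol of polynomial size and constant width.

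At the end, the protocol scans the list of terms which assign the guard units of an index and make it high at level $R$. If the scan finds one, we have a true inequality. Otherwise no alive assignment to the guard units makes any index high or tight. We call such a final node a *certificate* for the line. It has the following property.

**(C)** If an input in a certificate satisfies inequality $j$ of the line, then closing the guard units of $j$ reveals a conflict.

Indeed, without a conflict the actual values of these units would be alive, and inequality $j$ would be false.

### The lower bound

**Theorem 13** *For every constant $\alpha$ and all large odd $m$, every R(CP) refutation of $\Phi_m$ has size greater than $n^\alpha$, where $n$ is the number of variables. The coefficients, the number of inequalities in a line, and the reuse of lines are unrestricted.*

**Proof** Suppose there is a refutation of polynomial size. Fix random choices for which $\rho$ is normal and all the statements above hold. Every line then has a protocol of polynomial size and constant width which ends with a conflict, a true inequality of the line, or a certificate.

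For each vertex of $V$, keep $m$ of its open slots and let its pointer range over them. Fix all other open slots to arbitrary allowed values in $V$. Give the pointers to Alice and the kept slots to Bob. This is the two-player problem of Section 2. Each base variable depends on only one player's input, so every linear inequality in $y$ is a comparison.

We join the protocols, starting from the empty line. The set of all inputs has property (C) for that line. Suppose we are at a certificate for a line $L$.

If $L$ is derived from $L'$ and $L''$, run the protocols for $L'$ and $L''$ in turn. If one ends with a certificate, forget everything else and move to that certificate. Otherwise, unless a conflict has been found, we know true inequalities $f\in L'$ and $g\in L''$. They determine a true inequality of $L$. By (C), closing its guard units finds a conflict.

If $L$ is of type (ii), close the guard units of its inequalities. One of them is true, so we find a conflict.

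If $L$ is a clause of $\Phi_m$, close its guard units. When no conflict appears, the clause is false by (C). It then comes from a clause (1) which is false, and the vertex $i$ of that clause is in conflict.

We always move to an earlier line, and we combine at most three protocols at a time. The result is a protocol of constant width and polynomial size which finds conflicts. This contradicts Theorem 7. ∎

A *branch-and-cut proof with merging* is a rooted directed acyclic graph whose nodes are systems of linear inequalities. The root is the original system with the bounds $0\le x\le1$, and the leaves have no real solutions. Every other node has a disjunction $a^Tx\le\beta$ or $a^Tx\ge\beta+1$, with $a,\beta$ integral. The part of the node's polyhedron on each side must be contained in the polyhedron of a child. The size is the total number of inequalities. Adding a split cut is the case in which both sides go to the same child.

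**Corollary 14** *Every branch-and-cut proof with merging for $\Phi_m$ has size $n^{\omega(1)}$.*

**Proof** Working up from the leaves, we derive for each node the line consisting of the negations of its inequalities.

Suppose a system implies an inequality $f$ over the reals. By Farkas' lemma, we can derive the disjunction of $f$ with the negations of that system in $O(n)$ steps. We start from the lines $\{g,\neg g\}$ and form partial sums of the multipliers' combination. The same argument gives the line for a leaf.

At any other node, apply this to each side of the disjunction and each inequality of the corresponding child. Resolve against the child's line, and then combine the two sides. At the root, resolve against the original inequalities and the bounds. We obtain an R(CP) refutation which is only polynomially larger, and Theorem 13 applies. ∎

Several of the techniques above have earlier sources. The formula is a version of the parity principle [3], composed with the index gadget of Raz and McKenzie [20]. Lemma 8 follows Razborov's encoding proof [21] of the switching lemma. The pruning and the walk in Section 3 adapt ideas from [9] and [20]. Lemma 9 was suggested by the Wills functional of a convex body [22]; bounds on the probability of being near at least one facet are due to Kane [14] and to O'Donnell, Servedio and Tan [18]. The sampling in Section 6 follows Clarkson [5], and the ball growing in Lemma 6 goes back to Awerbuch and Peleg [1].

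Whether some CNF formulas require R(CP) refutations of exponential size remains open.
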